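\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\begin{frontmatter}

\title{Approximate finite-letter capacity characterizations with polynomial constraints: existence for two-state and non-existence for three-state Markoff channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite-letter characterization (FLC) bounds the rate by finitely many linear combinations of conditional mutual informations on fixed finite alphabets, subject to polynomial equations and possibly strict polynomial inequalities. By work of Agarwal, FLCs cannot approximate arbitrarily well the capacity of a certain family of $62$-state channels. We prove that, for channels with known initial state and no feedback, the least number of states at which this happens is exactly three. For two states, an explicit $L$-letter FLC is within $O((\log L+\log|\mathbb Y|)/L)$ of the capacity of every channel with given input and output alphabets $\mathbb X,\mathbb Y$, indecomposable or not. Hence the capacity of a two-state channel with algebraic transition probabilities can be computed to any accuracy. For three states, we construct a family of indecomposable channels with four inputs and two outputs on which no FLC has uniform error below $1/2$ bit, the error of the constant $1/2$. With four states, the same holds even when mutual informations may appear in the constraints.
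\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we determine how many states a Markoff channel needs before its capacity escapes approximation by finite-letter formulas. The channels are finite state machine channels (FSMCs) with a known initial state and no feedback. The formulas are the finite-letter characterizations (FLCs) of Agarwal \cite{Ag}: the rate is bounded by linear combinations of mutual informations, and the underlying distribution obeys polynomial equations and inequalities, which we allow to be strict. The definitions are in Section \ref{Def}. It is proved in \cite{Ag} that no FLC gives the capacity of a family of FSMCs with $10$ inputs, $2$ outputs and $62$ states, for which Elkouss and P\'erez-Garc\'ia \cite{EG} had shown that approximating capacity is undecidable. It is remarked there that the same argument excludes FLCs with a sufficiently small uniform error, and the case of indecomposable channels is raised as a question.

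We first prove that this inapproximability cannot be brought down to two states. For given alphabets and even $L$, a single $L$-letter FLC is within
\[
(12\log L+11\log|\mathbb Y|+14)/L
\]
bits of the capacity of every two-state channel, where $\mathbb Y$ is the output alphabet. The bound does not depend on how fast the channel forgets its state, or on whether it does so at all. It follows that two-state capacity can be computed to any accuracy from algebraic transition probabilities. These results are in Section \ref{Two}.

We then prove that three states suffice, with the largest possible error. On an explicit family of three-state channels with four inputs and two outputs, no FLC has a smaller uniform error than the constant $1/2$. The channels are indecomposable, so their capacities are computable and the argument of \cite{Ag} does not apply. Instead, the capacity passes from nearly $0$ to nearly $1$ around a curve $r=t\log(1/t)$ in the parameter space, and polynomial constraints cannot follow this curve. This result is in Section \ref{Three}. In \ref{Four}, we obtain the same conclusion with four states for a wider class of formulas, whose constraints may involve mutual informations. For that class we do not decide whether three states suffice.

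The closest earlier work on few states is by Boche, Schaefer and Poor \cite{BSP}. They prove that capacity is not Banach--Mazur computable, nor approximable in that sense, already for two states, and they infer that it has no finite-letter expression. In their model a transition probability is accessible only through approximations, so one cannot test whether it vanishes. Polynomial constraints can make such tests, and our two-state formula does. Thus the results are compatible, but their obstruction does not extend to the approximate FLCs considered here. On the positive side, Gallager's upper and lower bounds \cite{Ga} converge to the capacity of an indecomposable channel, at a speed that depends on the channel. For other channels they need not meet. Further computable upper bounds, for unifilar and input-driven channels, are in \cite{HSPKS}.

\section{FLCs and approximately admissible FLCs}\label{Def}

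An FSMC has finite input, output and state sets $\mathbb X,\mathbb Y,\mathbb S$. In state $s$ and on input $x$, it emits $y$ and moves to $s'$ with probability $W(y,s'|x,s)$. The initial state is called $0$ and is known at both ends. The capacity $C(W)$ is the supremum of the rates achievable without feedback, with error probability tending to zero. Logarithms are to base $2$, and $h$ is the binary entropy function.

Fix $\mathbb X,\mathbb Y,\mathbb S$. An FLC involves finitely many random variables on fixed finite alphabets, with joint law $\vec p$, and has two parts.
\begin{enumerate}
\item Representation: finitely many inequalities $R\le\Phi_i(\vec p)$, where each $\Phi_i$ is a real linear combination of conditional mutual informations.
\item Constraints: a condition $(\vec p,W)\in\mathbb K$, where $\mathbb K$ is semialgebraic, that is, defined by a finite Boolean combination of polynomial equations and inequalities with real coefficients.
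\end{enumerate}
The alphabets, the $\Phi_i$ and $\mathbb K$ are the same for all channels. The value of the FLC is
\[
F(W)=\sup\Big(\{0\}\cup\big\{\min_i\Phi_i(\vec p):(\vec p,W)\in\mathbb K\big\}\Big).
\]
The FLC is \emph{$\epsilon$-admissible} for a family $\mathbb D$ if $|F(W)-C(W)|\le\epsilon$ for all $W\in\mathbb D$. Non-negative constants are values of FLCs, so every family with binary output has a $\frac12$-admissible FLC.

This representation is the one used for point-to-point channels in Section 3 of \cite{Ag}. The definition in Section 2 of \cite{Ag} also permits rows $\beta R+\Phi(\vec p)\le0$ with any $\beta$, including $\beta=0$, and with $<,=,\ge,>$ in place of $\le$. Li \cite{Li} pointed out that the proof in \cite{Ag} treats only the narrower form. When such rows are allowed, we speak of a \emph{wide FLC}. Its value is the supremum of $0$ and the feasible rates.

Strict inequalities are needed for any positive result on two states. With only equations in $\mathbb K$, the value of an FLC is upper semicontinuous in $W$. Capacity is not: a binary channel which moves with probability $t$ from a useless initial state to an absorbing noiseless state has capacity $1$ for $t>0$ and $0$ for $t=0$.

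The constraints in Section 2 of \cite{Ag} are equations, but one strict row recovers all of ours. Indeed, write $\mathbb K$ as a finite union of sets $\{f_i=0,\ g_{ij}>0\text{ for all }j\}$, scaled so that $g_{ij}\le\frac12$ on all pairs $(\vec p,W)$. Adjoin binary variables $V,V_{ij}$ with means $z,z_{ij}$, and a copy $V'$ of $V$. Then impose $I(V;V')>0$ and
\[
\prod_i\Big(f_i^2+\sum_j(g_{ij}-z-z_{ij})^2\Big)=0 .
\]

We use the following standard facts. For every $n$ and every law of $X^n$, Theorems 4.6.1 and 5.9.2 of \cite{Ga} give
\begin{align}\label{Gal}
C(W)\ge\frac1n\Big(\min_{s\in\mathbb S}I(X^n;Y^n\mid\text{initial state }s)-\log|\mathbb S|\Big).
\end{align}
For finite random variables,
\begin{align}\label{Cond}
|I(A;B|V,Z)-I(A;B|V)|\le H(Z).
\end{align}
A set defined from semialgebraic sets by Boolean operations and real quantifiers is semialgebraic, and this elimination of quantifiers is effective for algebraic coefficients. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function of $t>0$ either vanishes for all small $t$, or is asymptotic to $ct^q$ as $t\downarrow0$, with $c\ne0$ and $q$ rational. See \cite{BPR}.

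\section{Approximating the capacities of all two-state FSMCs by an FLC}\label{Two}

Let $\mathbb S=\{0,1\}$ and let $L\ge2$ be even. A \emph{block} is an element of $\mathbb A=\mathbb X^L$. Let $W^L(b,s'|a,s)$ be the law of the output $b\in\mathbb Y^L$ and the final state when block $a$ is sent from state $s$. For a letter or a block $a$, let $P_a$ be its state transition matrix, and put
\[
\lambda_a=\det P_a=P_a(1|1)-P_a(1|0),\qquad T_a(p)=P_a(1|0)+\lambda_a p .
\]
Sending $a$ changes the probability of state $1$ from $p$ to $T_a(p)$. Call $a$ \emph{rigid} if $|\lambda_a|=1$, so that $P_a$ is the identity or the swap, and \emph{mixing} otherwise. A block is rigid exactly when all its letters are. Let $\mathbb S_0=\{0,1\}$ if some letter $x$ has $P_x(1|0)=1$, and $\mathbb S_0=\{0\}$ otherwise.

For a law $\mu$ of $(S,A)$ on $\mathbb S\times\mathbb A$, put $J(\mu)=I(A;B|S)$, where $B$ is generated by $W^L$. Let $\mathbb U$ be a set of size
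\[
N=8(L^2+1)^2\le16L^4 .
\]
Our FLC has random variables $U,S,A,B,U',S'$, with $U,U'\in\mathbb U$.
\begin{enumerate}
\item Representation: $R\le\frac1L I(A;B|S)$.
\item Constraints: the joint law is $\pi(u,s)\,\kappa(a,u'|u)\,W^L(b,s'|a,s)$ for a law $\pi$ and a stochastic kernel $\kappa$, and one of the following holds.
\begin{itemize}
\item[(i)] $S$ is almost surely equal to one element of $\mathbb S_0$, and $A$ is almost surely rigid.
\item[(ii)] Some letter is mixing, all entries of $\kappa$ are positive, and $(U',S')$ has law $\pi$.
\end{itemize}
\end{enumerate}
The constraints are semialgebraic with rational coefficients. Denote the value by $F_L(W)$. In case (ii), $\kappa$ is a controller with $N$ states which generates inputs without observing the channel. Stationarity constraints of a similar kind appear in the feedback bounds of \cite{SPP}.

\begin{lem}\label{Ach}
$C(W)\ge F_L(W)-\max\{\log|\mathbb Y|,\,12\log L+14\}/L$.
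\end{lem}

\begin{proof}
Take a feasible law, with $(S,A)$-marginal $\mu$.

In case (i), at most one letter is needed to reach the prescribed state $s\in\mathbb S_0$ with certainty. If all rigid letters have the same matrix, each rigid block returns to $s$, because $L$ is even. Otherwise, one further rigid letter after each block restores $s$. In either case we obtain a memoryless channel on rigid blocks, so
\[
C(W)\ge\frac{J(\mu)}{L+1}\ge\frac{J(\mu)-\log|\mathbb Y|}{L}.
\]

In case (ii), draw $U_1$ from the $U$-marginal of $\pi$, and draw $(A_i,U_{i+1})$ from $\kappa(\cdot,\cdot|U_i)$. Send these blocks from any fixed state $S_1=s$. Compare this system with the stationary one, in which $(U_1,S_1)\sim\pi$. Given the path of the controller, the two probabilities of $S_i=1$ differ by at most $\prod_{l<i}|\lambda_{A_l}|$. This product tends to zero almost surely, since $\kappa>0$ and some block is mixing. Hence $I(A_i;B_i|S_i)\to J(\mu)$.

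Let $Z=(U_i,S_i)_{i\le n+1}$. Given $Z$, the pairs $(A_i,B_i)$, $i\le n$, are independent, and the law of the $i$th pair depends only on $U_i,S_i,U_{i+1},S_{i+1}$. Two applications of (\ref{Cond}) give
\begin{align*}
I(A^n;B^n)&\ge\sum_{i=1}^n I(A_i;B_i|U_i,S_i,U_{i+1},S_{i+1})-(n+1)\log(2N)\\
&\ge\sum_{i=1}^n I(A_i;B_i|S_i)-n\log(2N^2)-(n+1)\log(2N).
\end{align*}
The input law does not depend on $s$. So (\ref{Gal}) yields $L\,C(W)\ge J(\mu)-\log(4N^3)$, and $\log(4N^3)\le12\log L+14$.
\end{proof}

\begin{lem}\label{Cont}
$J$ is concave. If $\mu,\mu'$ are at total variation distance $d$, then $J(\mu)\le J(\mu')+dL\log|\mathbb Y|+1$.
\end{lem}

\begin{proof}
$H(B|S)$ is concave in $\mu$ and $H(B|A,S)$ is linear, which gives concavity. There are laws $\mu_0,\mu_1,\mu_2$ with $\mu=(1-d)\mu_0+d\mu_1$ and $\mu'=(1-d)\mu_0+d\mu_2$. By (\ref{Cond}), $J(\mu)\le(1-d)J(\mu_0)+dL\log|\mathbb Y|+1$. By concavity, $(1-d)J(\mu_0)\le J(\mu')$.
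\end{proof}

Let $w=a_1\cdots a_n$ be a word of blocks, at least one of them mixing, and extend it periodically. Since $|\lambda_{a_1}\cdots\lambda_{a_n}|<1$, there is a unique $n$-periodic sequence $p_k\in[0,1]$ with $p_{k+1}=T_{a_k}(p_k)$. Let $\mu_w$ be the law of $(S,a_k)$ when $k$ is uniform on $\{1,\dots,n\}$ and, given $k$, $S=1$ with probability $p_k$.

The next lemma is the main step. It says that a controller with $N$ states can imitate these laws, however long the words are and however slowly the channel mixes. Near-optimal strategies with finite memory exist for every finite partially observed decision process \cite{CSZ}, but there the memory depends on the transition probabilities. Here it must not.

\begin{lem}\label{Key}
Let $\mu$ be a finite convex combination of laws $\mu_w$. Then $\mu$ is within total variation distance $11/L$ of a limit of $(S,A)$-marginals of laws satisfying (ii). Consequently,
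\[
J(\mu)\le LF_L(W)+11\log|\mathbb Y|+1 .
\]
\end{lem}

\begin{proof}
Put $\delta=1/L$. We cut the words into pieces during which the state distribution hardly moves, apart from swaps and the last step. The controller remembers this distribution at the two ends of the current piece, to accuracy $\delta^2$. Each piece contracts by about $\delta$ or more, which keeps the errors from accumulating.

\emph{Step 1: removing the swaps.} Let $c_a=1-|\lambda_a|$. Let $e_a=1$ if $\lambda_a<0$, and $e_a=0$ otherwise. Put $\sigma(p)=1-p$. For $j\in\{0,1\}$, the map $T_{a,j}=\sigma^{j\oplus e_a}\circ T_a\circ\sigma^j$ is an affine self-map of $[0,1]$ with slope $1-c_a$. Thus
\[
T_{a,j}(q)=q+c_a(\nu_{a,j}-q)\quad\text{for some }\nu_{a,j}\in[0,1].
\]
Along a periodic word, define parities by $j_1=0$ and $j_{k+1}=j_k\oplus e_{a_k}$, and put $q_k=\sigma^{j_k}(p_k)$. Writing $c_k=c_{a_k}$ and $\nu_k=\nu_{a_k,j_k}$, we have
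\begin{align}\label{True}
q_{k+1}=q_k+c_k(\nu_k-q_k).
\end{align}

\emph{Step 2: the controller.} Cut the steps $k=1,2,\dots$ into consecutive pieces, ending each piece at the first step where its sum of $c_k$ reaches $\delta$. This sum lies in $[\delta,1+\delta]$, and without the last step it is less than $\delta$. The sequence $(a_k,j_k,q_k)$ has period $2n$, and some two pieces start at times congruent modulo $2n$. Keep the steps from the first of these times up to, but excluding, the second, and regard them as a cycle.

Do this for each word $w$ in $\mu$. Give each step of its cycle a weight equal to the coefficient of $\mu_w$ divided by the length of the cycle. The weights sum to one, and $\mu$ is the weighted mixture over steps of the laws
\begin{align}\label{Mix}
A=a_k,\qquad\Pr(S=1)=\sigma^{j_k}(q_k).
\end{align}
The weight of a piece is the weight of any one of its steps.

Let $[q]$ be a multiple of $\delta^2$ in $[0,1]$ nearest to $q$, with a fixed rule for ties. A piece with steps $i,\dots,i'-1$ has entry label $z=([q_i],j_i)$, exit label $z'=([q_{i'}],j_{i'})$, and \emph{class} $(z,z')$. Assign to each of its steps $k$ the controller state $u_k=(z,z',j_k)$. There are $N$ possible triples, and we identify them with $\mathbb U$. Write $j(u)$ for the last coordinate of $u$. Let $\omega(z,z')$ be the total weight of the pieces of class $(z,z')$. Because the pieces form cycles,
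\begin{align}\label{Flow}
\omega(z):=\sum_{z'}\omega(z,z')=\sum_{z'}\omega(z',z).
\end{align}

Define a law $f(u,a,u')$ as follows. Draw a step $k$ according to its weight, and put $(u,a)=(u_k,a_k)$. If $k$ is not the last step of its piece, put $u'=u_{k+1}$. If it is the last step, and the exit label is $z'=(g',j')$, draw $z''$ afresh with probability $\omega(z',z'')/\omega(z')$ and put $u'=(z',z'',j')$. By (\ref{Flow}), $u$ and $u'$ have the same law, which we call $\rho$. Also $j(u')=j(u)\oplus e_a$ on the support of $f$.

\emph{Step 3: the error estimate.} We claim that every $m:\mathbb U\to[0,1]$ satisfying
\begin{align}\label{Bal}
\rho(u')\,m(u')=\sum_{u,a}f(u,a,u')\,T_{a,j(u)}(m(u))\qquad(u'\in\mathbb U)
\end{align}
also satisfies
\begin{align}\label{Claim}
|m(u_k)-q_k|\le11\delta\quad\text{for every step }k.
\end{align}

Put $d_k=c_k(\nu_k-m(u_k))$. Then $T_{a_k,j_k}(m(u_k))=m(u_k)+d_k$ and $|d_k|\le c_k$. For a class $(z,z')$ of positive weight, let $\langle\cdot\rangle$ denote the weighted average over its pieces. Define
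\[
m_{\rm out}(z,z')=\langle m(u_{\rm last})+d_{\rm last}\rangle,\qquad
m_{\rm in}(z)=\sum_{z''}\frac{\omega(z'',z)}{\omega(z)}\,m_{\rm out}(z'',z).
\]

Fix such a class, with $z=(g,j)$ and $z'=(g',j')$, and omit the arguments of $m_{\rm in}$ and $m_{\rm out}$. Its pieces start in $v_0=(z,z',j)$ and use only $v_0$ and $v_1=(z,z',1-j)$. Put $m_r=m(v_r)$. Call a step \emph{inner} if it is not the last of its piece. Let $n_{01}$ and $n_{10}$ be the average numbers, per piece, of inner steps from $v_0$ to $v_1$ and from $v_1$ to $v_0$. Let $D_r$ be the average, per piece, of the sum of $d_k$ over inner steps with $u_{k+1}=v_r$. Divided by $\omega(z,z')$, equation (\ref{Bal}) at $v_0$ and at $v_1$ becomes
\begin{align}
m_{\rm in}-m_0+n_{10}(m_1-m_0)+D_0&=0,\label{B0}\\
n_{01}(m_0-m_1)+D_1&=0.\label{B1}
\end{align}

We have $n_{10}\le n_{01}$ and $|D_0|+|D_1|\le\delta$. Moreover $|D_1|\le\delta n_{01}$, because a piece which contributes to $D_1$ contains an inner step from $v_0$ to $v_1$. If $v_1$ is used at all, then $n_{01}>0$, and (\ref{B1}) gives $|m_1-m_0|\le\delta$. In all cases the two equations give $|m_0-m_{\rm in}|\le|D_1|+|D_0|\le\delta$. Thus $|m(u_k)-m_{\rm in}|\le2\delta$ for every step of the class. By (\ref{True}), $|q_k-g|\le\delta+\delta^2/2\le2\delta$ for these steps. Hence
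\begin{align}\label{Loc}
\big|(m(u_k)-q_k)-(m_{\rm in}-g)\big|\le4\delta .
\end{align}

The weighted fraction of pieces with $u_{\rm last}=v_1$ is $n_{01}-n_{10}$. Adding (\ref{B0}) and (\ref{B1}) therefore gives $\langle m(u_{\rm last})\rangle=m_{\rm in}+D_0+D_1$. It follows that
\[
m_{\rm out}=m_{\rm in}+\Big\langle\sum_kc_k(\nu_k-m(u_k))\Big\rangle ,
\]
where the sum is over all steps of a piece. By (\ref{True}), $g'$ differs from $g+\langle\sum_kc_k(\nu_k-q_k)\rangle$ by at most $\delta^2$. Put $\tau=\langle\sum_kc_k\rangle\in[\delta,1+\delta]$. Subtracting, and using (\ref{Loc}) and $\delta^2\le\delta\tau$, we obtain
\begin{align}\label{Contr}
|m_{\rm out}-g'|\le|1-\tau|\,|m_{\rm in}-g|+5\delta\tau .
\end{align}

Let $\Delta\le1$ be the maximum of $|m_{\rm out}-g'|$ over all classes of positive weight. Each $m_{\rm in}(z)$ is an average of values $m_{\rm out}$ of classes with exit label $z$, so $|m_{\rm in}-g|\le\Delta$ in every class. Apply (\ref{Contr}) to a maximizing class, and use $|1-\tau|\le1-\tau+2\delta\tau$. This gives $\Delta\le(1-\tau)\Delta+7\delta\tau$, so $\Delta\le7\delta$. With (\ref{Loc}), this proves (\ref{Claim}).

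\emph{Step 4: positivity.} For $0<\eta<1$, let $f_\eta$ be the mixture of $f$ and the uniform law on $\mathbb U\times\mathbb A\times\mathbb U$, with weights $1-\eta$ and $\eta$. Its first and last marginals agree; call them $\rho_\eta$. Put $\kappa_\eta(a,u'|u)=f_\eta(u,a,u')/\rho_\eta(u)>0$, and let $\pi_\eta$ be a stationary law of the resulting Markov chain on $\mathbb U\times\mathbb S$. Then $(\pi_\eta,\kappa_\eta)$ satisfies (ii). The controller is irreducible, so the $U$-marginal of $\pi_\eta$ is $\rho_\eta$.

Write $\pi_\eta(S=1|u)=\sigma^{j(u)}(m_\eta(u))$, and choose a sequence $\eta\downarrow0$ along which $m_\eta$ converges, say to $m$. In the limit, stationarity reads
\[
\rho(u')\,\sigma^{j(u')}(m(u'))=\sum_{u,a}f(u,a,u')\,T_a\big(\sigma^{j(u)}(m(u))\big).
\]
This is (\ref{Bal}), because $\sum_{u,a}f(u,a,u')=\rho(u')$ and $j(u')=j(u)\oplus e_a$ on the support of $f$. The $(S,A)$-marginals converge to the mixture (\ref{Mix}) with $m(u_k)$ in place of $q_k$. By (\ref{Claim}), this limit is within $11\delta$ of $\mu$. The bound on $J(\mu)$ follows from the continuity of $J$ and Lemma \ref{Cont}.
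\end{proof}

\begin{thm}\label{T2}
For all finite $\mathbb X,\mathbb Y$, every even $L\ge2$ and every two-state FSMC $W$,
\[
|F_L(W)-C(W)|\le\frac{12\log L+11\log|\mathbb Y|+14}{L}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{Ach}, it suffices to prove that $LR\le LF_L(W)+11\log|\mathbb Y|+3$ whenever $0<R<C(W)$. Take codes of $n$ blocks, with at least $2^{nLR}$ codewords and maximal error probability tending to zero. Fix an integer $k\ge1$. Let $\bar\lambda<1$ be the largest $|\lambda_a|$ among mixing blocks, or $0$ if there is none.

We split each codeword into a head of $t$ blocks, nearly all rigid, and a tail which soon forgets its initial state. If the codeword has fewer than $k^2$ mixing blocks, put $t=n$. Otherwise, divide its first $k^2$ mixing blocks into $k$ consecutive groups of $k$. The groups span disjoint intervals of positions, so one of them spans at most $n/k$ positions. Let $t+1$ be the first position of such a group. In both cases, let $\mathbb M$ be the set of positions of the mixing blocks in the head, so that $|\mathbb M|\le k^2$. The pair $(t,\mathbb M)$ has at most $(n+1)^{k^2+1}$ values. Pass to a subcode on which it is constant, losing $O(\log n)$ bits.

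Suppose that $\mathbb S_0=\{0\}$. Then $\xi=\min_aP_a(0|0)>0$, and every rigid block fixes state $0$. At the positions in $\mathbb M$, replace $W^L(b,s'|a,0)$ by its conditional law given $s'=0$. For each codeword, this amounts to conditioning on $S_1=\dots=S_{t+1}=0$, an event of probability at least $\xi^{k^2}$. So the error probability still tends to zero. If $\mathbb S_0=\{0,1\}$, leave the channel unchanged.

Send a uniformly chosen codeword through the resulting channel. Given $(A_i,S_i)$, the pair $(B_i,S_{i+1})$ is independent of the codeword and of the past. Fano's inequality and the chain rule give
\begin{align}\label{Fano}
nLR-o(n)\le\sum_{i=1}^nI(A_i;B_i,S_{i+1}|S_i)\le n+\sum_{i=1}^nI(A_i;B_i|S_i).
\end{align}
The positions in $\mathbb M$ contribute $O(1)$ to the last sum. At any other position $i\le t$, the block is rigid and $S_i\in\mathbb S_0$. Conditioning on the value of $S_i$ gives a law of type (i), so $I(A_i;B_i|S_i)\le LF_L(W)$.

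Suppose that $t<n$, and let $w=a_{t+1}\cdots a_n$ be the tail of a codeword. Given this codeword, $\Pr(S_i=1)$ differs from the corresponding term of the periodic sequence of $w$ by at most $\prod_{t<l<i}|\lambda_{a_l}|$. This is at most $\bar\lambda^k$ for all but at most $n/k$ positions $i>t$. Hence the average over $i>t$ of the laws of $(S_i,A_i)$ is within $\bar\lambda^k+n/(k(n-t))$ of a convex combination of laws $\mu_w$. Lemmas \ref{Cont} and \ref{Key} give
\begin{align*}
\sum_{i>t}I(A_i;B_i|S_i)\le{}&(n-t)\big(LF_L(W)+11\log|\mathbb Y|+2\big)\\
&+n(\bar\lambda^k+1/k)L\log|\mathbb Y| .
\end{align*}
Substitute these bounds in (\ref{Fano}) and divide by $n$. Let $n\to\infty$, and then $k\to\infty$.
\end{proof}

\begin{cor}\label{Comp}
There is an algorithm which, given a two-state FSMC with algebraic transition probabilities and a rational $\epsilon>0$, outputs a rational number within $\epsilon$ of its capacity. Here an algebraic number is given by an integer polynomial and an isolating interval.
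\end{cor}

\begin{proof}
Choose $L$ so that the bound in Theorem \ref{T2} is below $\epsilon/2$. Then evaluate $F_L(W)$ within $\epsilon/2$ as in Lemma 1 of \cite{Ag}. That is, cover the simplex of laws $\vec p$ by small rational cells, decide by quantifier elimination which cells contain a feasible law, and evaluate the objective at a rational point of each such cell. Entropy has an explicit modulus of continuity, so a sufficient cell size can be computed.
\end{proof}

\section{Non-existence of an approximately admissible FLC for a family of three-state FSMCs}\label{Three}

As in \cite{EG,Ag}, we let a probabilistic automaton decide whether data get through. Take a state set containing $0$, a subset of \emph{good} states not containing $0$, and row-stochastic matrices $M_{\mathsf a},M_{\mathsf b}$. Let $M_0$ and $M_1$ be the identity. For $0<\eta<1$, define a channel $W_\eta$ with inputs $\{0,1,\mathsf a,\mathsf b\}$ and outputs $\{0,1\}$ as follows.
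\begin{itemize}
\item The output is $1$ exactly when the input is $1$ and the current state is good.
\item On input $x$, the state is reset to $0$ with probability $\eta$, and otherwise moves according to $M_x$.
\end{itemize}
After $n$ steps, the initial state affects the law of the state by at most $(1-\eta)^n$. So $W_\eta$ is indecomposable. In the next lemma, words are over $\{\mathsf a,\mathsf b\}$ and act by $M_{\mathsf a},M_{\mathsf b}$, without resets.

\begin{lem}\label{Aut}
Let $0<v\le\frac12$.
\begin{itemize}
\item[(a)] If every word leads from $0$ to a good state with probability at most $v$, then $C(W_\eta)\le h(v)$ for all $\eta$.
\item[(b)] If some word $w$ leads from every state to a good state with probability at least $1-v$, then $\liminf_{\eta\downarrow0}C(W_\eta)\ge1-v$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Condition on the inputs and on the time of the last reset, if any. This shows that $\Pr(Y_i=1)\le v$. Hence $I(X^n;Y^n)\le nh(v)$, and Fano's inequality gives the claim.

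(b) Send $w$ followed by $k$ uniform bits, and put $n=|w|+k$. From any initial state, the last $k$ outputs equal these bits with probability at least $1-v-n\eta$. By Fano's inequality, the mutual information is at least $k(1-v-n\eta)-1$. Apply (\ref{Gal}), let $\eta\downarrow0$, and then let $k\to\infty$.
\end{proof}

Now take states $0,1,2$, with $1$ and $2$ good. For $0<r,t<1$, put
\[
M_{\mathsf a}=\begin{pmatrix}1-r&r&0\\1&0&0\\0&1&0\end{pmatrix},\qquad
M_{\mathsf b}=\begin{pmatrix}1&0&0\\t&\frac{1-t}2&\frac{1-t}2\\t&0&1-t\end{pmatrix}.
\]
Call the resulting channel $W_{r,t,\eta}$, and let $\mathbb D_3$ be the family of these channels with $r,t,\eta$ rational.

The letter $\mathsf a$ is the only way out of state $0$, but it sends state $1$ back to $0$. Before using it again, the transmitter can shelter the mass of state $1$ in state $2$ by sending $\mathsf b^n$. This leaves about $2^{-n}$ of the mass behind and loses about $nt$ on the way. The best compromise loses a fraction of order $t\log(1/t)$.

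\begin{thm}\label{T3}
For every $\epsilon<\frac12$, no FLC is $\epsilon$-admissible for $\mathbb D_3$.
\end{thm}

\begin{proof}
Put $\theta_n=(1-t)^n(1-2^{-n})$ and $\ell(t)=\min_{n\ge0}(1-\theta_n)$. Write $\Lambda=\log(1/t)$. For $t\le\frac14$,
\begin{align}\label{Ell}
t\Lambda/4\le\ell(t)\le2t\Lambda .
\end{align}
Indeed, $n=\lceil\Lambda\rceil$ gives $1-\theta_n\le nt+2^{-n}\le t(\Lambda+2)\le2t\Lambda$. If $n\le\Lambda/2$, then $1-\theta_n\ge2^{-n}\ge\sqrt t\ge t\Lambda/4$. If $n>\Lambda/2$, then $1-\theta_n\ge1-e^{-t\Lambda/2}\ge t\Lambda/4$.

Consider the automaton without resets. At the start, and after each $\mathsf a$, its law has the form $(1-m,m,0)$. After a further $\mathsf b^n$, the good states have probability $m(1-t)^n$, and state $2$ has probability $m\theta_n$. Therefore $\mathsf b^n\mathsf a$ replaces $m$ by
\begin{align}\label{Rec}
m'=\theta_nm+r\big(1-(1-t)^nm\big).
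\end{align}
In particular $m'\le(1-\ell(t))m+r$. By induction from $m=0$, every word leads from $0$ to a good state with probability at most $r/\ell(t)$.

For an $n$ attaining $\ell(t)$, the map (\ref{Rec}) has slope in $(-1,1)$ and fixed point
\[
\frac{r}{\ell(t)+r(1-t)^n}\ge\frac r{\ell(t)+r}.
\]
From any state, the probability that $\mathsf a(\mathsf b^n\mathsf a)^i$ leads to a good state tends to this fixed point as $i\to\infty$. Since $1/(1+v)>1-v$, Lemma \ref{Aut} gives, for $0<v\le\frac12$,
\begin{align}
r\le v\,\ell(t)&\ \Longrightarrow\ C(W_{r,t,\eta})\le h(v)\ \text{ for all }\eta,\label{Low}\\
r\ge\ell(t)/v&\ \Longrightarrow\ \liminf_{\eta\downarrow0}C(W_{r,t,\eta})\ge1-v.\label{High}
\end{align}

Suppose that some FLC is $\epsilon$-admissible for $\mathbb D_3$, and fix $\epsilon<\epsilon'<\frac12$. The function $\min_i\Phi_i$ is continuous on a compact simplex, so some polynomial $Q$ approximates it uniformly within $\epsilon'-\epsilon$. Then
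\[
G(r,t,\eta)=\sup\big(\{0\}\cup\{Q(\vec p):(\vec p,W_{r,t,\eta})\in\mathbb K\}\big)
\]
is semialgebraic on $(0,1)^3$, and at rational points it is within $\epsilon'$ of the capacity. Choose $v\in(0,\frac12)$ with $h(v)<\frac12-\epsilon'$; then also $v<\frac12-\epsilon'$. Define the semialgebraic set
\[
\mathbb E=\{(r,t)\in(0,1)^2:\ G(r,t,\eta)>\tfrac12\text{ for all sufficiently small }\eta>0\}.
\]
For fixed $(r,t)$, the set of $\eta$ with $G>\frac12$ is a finite union of points and intervals. So membership in $\mathbb E$ can be tested on rational $\eta$. By (\ref{Low}) and (\ref{High}), a rational pair $(r,t)$ lies outside $\mathbb E$ if $r\le v\ell(t)$, and in $\mathbb E$ if $r\ge\ell(t)/v$.

Let $\varphi(t)$ be the infimum of the interior of the section $\{r:(r,t)\in\mathbb E\}$, or $1$ if this interior is empty. The function $\varphi$ is semialgebraic. Each section is a finite union of points and intervals, so for all small rational $t$,
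\[
v\,\ell(t)\le\varphi(t)\le\ell(t)/v .
\]
By (\ref{Ell}), $\varphi(t)/(t\log(1/t))$ stays between two positive constants as $t\downarrow0$ through the rationals. This is impossible for a function which vanishes near $0$ or is asymptotic to $ct^q$ with $c\neq0$.
\end{proof}

\section{Recapitulation, discussions and research directions}

\subsection{Recapitulation}

Consider FSMCs with fixed alphabets, known initial state and no feedback, and FLCs as defined in Section \ref{Def}. With one state, Shannon's formula is an exact FLC. With two states, there is an $\epsilon$-admissible FLC for every $\epsilon>0$. With three states, four inputs and two outputs, no FLC has a smaller uniform error than the constant $\frac12$, even on indecomposable channels with rational entries. Thus, in the approximate form of the theorem of \cite{Ag}, the number of states drops from $62$ to $3$ and the excluded error rises to every $\epsilon<\frac12$. Neither the number of states nor, for binary output, the error can be improved.

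\subsection{Discussions and research directions}

\begin{itemize}
\item Theorem \ref{T2} concerns approximation only. It does not assert that two-state channels have an exact FLC. Corollary \ref{Comp} does show that there is no two-state family with an undecidable capacity gap of the kind constructed in \cite{EG}.

\item Capacity can be computed to any accuracy on $\mathbb D_3$, because Gallager's computable upper and lower bounds converge to it \cite[Theorems 4.6.1 and 4.6.4]{Ga}. So the converse of Lemma 1 of \cite{Ag} fails: computability does not yield even a coarse FLC.

\item The proof of Theorem \ref{T2} rests on a property of two states: a stochastic matrix which contracts very little is close to a permutation. For small $t$, the matrix $M_{\mathsf b}$ of Section \ref{Three} almost preserves the distinction between state $0$ and the good states, while it contracts strongly within the good states. This is the source of the logarithm in (\ref{Ell}).

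\item We have not optimized the size $N=O(L^4)$ of the controller. We do not know whether the term $\log L$ in Theorem \ref{T2} can be removed.
\end{itemize}

\appendix

\section{Non-existence of an approximately admissible wide FLC for a family of four-state FSMCs}\label{Four}

A wide FLC can compare $r$ with $h(t)$, which has order $t\log(1/t)$. So the proof of Theorem \ref{T3} does not cover wide FLCs. In this appendix, we use one more state to make the capacity oscillate infinitely often.

We use Wilkie's theorem \cite{Wi}: every subset of $\mathbb R$ which is first-order definable, with real parameters, in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. Entropy on a fixed alphabet is definable in $\mathbb R_{\exp}$. Hence so is the set $\{W:F(W)>\frac12\}$, for the value $F$ of any wide FLC. The link between these formulas and $\mathbb R_{\exp}$ is noted in \cite{Li}, and finiteness theorems of this type are applied to the capacity of one-bit MIMO channels in \cite{Kh}. The race between two geometric decays below is modelled on an automaton of Gimbert and Oualhadj \cite{GO}.

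Take states $0,1,2,3$, with $2$ and $3$ good. For $0<v,r<1$, put $\alpha=v^4$ and
\[
M_{\mathsf a}=\begin{pmatrix}1-r&0&r&0\\1&0&0&0\\v&0&1-v&0\\vr^2&0&1-vr^2&0\end{pmatrix},\quad
M_{\mathsf b}=\begin{pmatrix}\alpha&1-\alpha&0&0\\0&1&0&0\\0&0&\alpha^2&1-\alpha^2\\0&0&0&1\end{pmatrix}.
\]
Let $W'_{v,r,\eta}$ be the channel built from this automaton as in Section \ref{Three}. Let $\mathbb D_4$ be the family of these channels with $v,r,\eta$ rational. They are indecomposable and have four inputs and two outputs.

\begin{thm}\label{T4}
For every $\epsilon<\frac12$, no wide FLC is $\epsilon$-admissible for $\mathbb D_4$.
\end{thm}

\begin{proof}
Fix a rational $v\in(0,\frac14)$ with $h(v)<\frac12-\epsilon$; then also $2v<\frac12-\epsilon$. At the start, and after each $\mathsf a$, the law of the automaton has the form $(1-m,0,m,0)$. The letter $\mathsf b$ does not change the probability of the good states. The word $\mathsf b^n\mathsf a$ replaces $m$ by
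\[
m'=(1-m)g_n+m(1-l_n),
\]
where
\[
g_n=r\alpha^n,\qquad l_n=v\big(\alpha^{2n}+r^2(1-\alpha^{2n})\big).
\]

Let $r=\alpha^j$ for an integer $j\ge1$. Then $g_j=r^2$ and $l_j\le2vr^2$. For $n=j$, the map $m\mapsto m'$ is a contraction with fixed point $g_j/(g_j+l_j)\ge1/(1+2v)>1-2v$. Lemma \ref{Aut}(b), applied to $\mathsf a(\mathsf b^j\mathsf a)^i$ with $i$ large, gives $\liminf_{\eta\downarrow0}C(W'_{v,r,\eta})\ge1-2v$.

Let $r=\alpha^{j+1/2}$, which is also rational. For every $n\ge0$, we have $l_n\ge v\max\{\alpha^{2n},r^2\}$. Hence
\[
l_n/g_n\ge v\max\{\alpha^n/r,\ r/\alpha^n\}\ge v\alpha^{-1/2}=1/v .
\]
So $m\le v$ implies $m'\le g_n+v(1-l_n)\le v$. Lemma \ref{Aut}(a) gives $C(W'_{v,r,\eta})\le h(v)$ for all $\eta$.

Suppose that a wide FLC with value $F$ is $\epsilon$-admissible for $\mathbb D_4$. The set
\[
\{r\in(0,1):F(W'_{v,r,\eta})>\tfrac12\text{ for all sufficiently small }\eta>0\}
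\]
is definable in $\mathbb R_{\exp}$. By Wilkie's theorem in the variable $\eta$, membership can be tested on rational $\eta$. So, for all $j\ge1$, the set contains $\alpha^j$ and omits $\alpha^{j+1/2}$. It is therefore not a finite union of points and intervals, a contradiction.
\end{proof}

\subsection{Discussion}

The proof uses only definability in $\mathbb R_{\exp}$. It therefore also covers formulas with finitely many alternating maxima and minima over distributions on fixed alphabets, and formulas with products and quotients of mutual informations. By Theorems \ref{T2} and \ref{T4}, the least number of states at which wide FLCs fail to approximate capacity arbitrarily well is three or four. We have not determined which.

\begin{thebibliography}{99}

\bibitem{Ag} M. Agarwal, Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels, arXiv:1804.05977, 2018.

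\bibitem{EG} D. Elkouss, D. P\'erez-Garc\'ia, Memory effects can make the transmission capability of a communication channel uncomputable, Nature Communications 9 (2018) 1149.

\bibitem{BSP} H. Boche, R. F. Schaefer, H. V. Poor, Shannon meets Turing: non-computability and non-approximability of the finite state channel capacity, arXiv:2008.13270, 2020.

\bibitem{Ga} R. G. Gallager, Information Theory and Reliable Communication, Wiley, 1968.

\bibitem{HSPKS} B. Huleihel, O. Sabag, H. H. Permuter, N. Kashyap, S. Shamai, Computable upper bounds on the capacity of finite-state channels, arXiv:1911.02113, 2019.

\bibitem{Li} C. T. Li, First-order theory of probabilistic independence and single-letter characterizations of capacity regions, arXiv:2108.07324, 2021.

\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

\bibitem{SPP} O. Sabag, H. H. Permuter, H. D. Pfister, A single-letter upper bound on the feedback capacity of unifilar finite-state channels, IEEE Transactions on Information Theory 63 (2017) 1392--1409.

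\bibitem{CSZ} K. Chatterjee, R. Saona, B. Ziliotto, Finite-memory strategies in POMDPs with long-run average objectives, arXiv:1904.13360, 2019.

\bibitem{Wi} A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, Journal of the American Mathematical Society 9 (1996) 1051--1094.

\bibitem{Kh} A. Khan, The capacity of a one-bit MIMO channel almost never has an exact expression: non-analyticity in the power, arXiv:2612.27133, 2026.

\bibitem{GO} H. Gimbert, Y. Oualhadj, Probabilistic automata on finite words: decidable and undecidable problems, in: Proceedings of ICALP 2010, Springer, pp. 527--538.

\end{thebibliography}

\end{document}
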